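# Minimax Offline Regret for Online Trajectory Optimization with Inexact Gradients and Limited Speed

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent plans a trajectory from inexact gradients of strongly concave utilities, under hard constraints on consecutive waypoints. Nutalapati, Bedi, Rajawat and Coupechoux bounded its regret against the best offline trajectory by $O(\sqrt{T(S+V+E)})$, assuming that the iterates stay feasible. Here $S$, $V$ and $E$ bound the squared path length, the gradient variation and the squared gradient error. This paper determines the optimal regret when all steps of length at most $r\le1$ are allowed. For $r\le S\le V\le T$ and $T\ge16/r$, it has order
$$\min\Big\{T,\ \frac S{r^2}+E+\min\big(\sqrt V\,[S(S+E)]^{1/4},\ \sqrt{TS}\big)\Big\}$$
in every fixed dimension. When the dimension is unrestricted, the same formula holds without the option $\sqrt{TS}$. The planners that attain these rates are always feasible and use one gradient per slot. The original algorithm, under its original hypotheses, is also shown to have regret $O(S+V+E)$.

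## I. Introduction

An autonomous vehicle must choose each waypoint before it knows how its surroundings will change. Its measurements may be biased, and it can travel only so far in one time slot. Nutalapati et al. [1] model this as online utility maximization with constraints that couple consecutive waypoints. Their examples are a pedestrian keeping a device-to-device (D2D) link and a vessel exploiting ocean currents. Their main theorem bounds the offline regret of inexact online gradient ascent (IOGA) by $O(\sqrt{T(\mathcal S_T+\mathcal G_T+E_T)})$, in the notation of Sec. III. Two issues remain.

***Optimal rate:*** On an example in [1] with targets of amplitude $W<1$, the upper bound is of order $WT$ and the lower bound of order $W^2T$. The authors suggest that a better algorithm may exist.

***Feasibility:*** The theorem assumes that the iterates satisfy the coupling constraints, and it absorbs the effect of the speed limit into a constant.

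**Contributions:** This paper gives (a) a clipped form of IOGA that is always feasible and has a regret bound with no explicit dependence on the horizon or dimension; (b) a planner for fixed dimension whose bound needs no control of the gradient variation; (c) lower bounds matching these results jointly in $T,r,S,V,E$; and (d) a horizon-free bound for the unmodified IOGA, which closes the gap in the example above.

Sec. II reviews earlier work, and Sec. III gives the model and the planners. Sec. IV states the results, Sec. V returns to the two applications, and Sec. VI concludes. Full proofs are in the supplementary material.

## II. Related Work

One line of work competes with the per-slot optimizers and has no coupling constraints. If these optimizers have path length $P_T$, gradient descent has regret $O(1+P_T)$ for smooth, strongly convex losses [2]. Gradient errors of size $\varepsilon_t$ add $\sum_t\varepsilon_t$ [3], [4]. With several gradients per slot, Zhang et al. [5] obtain a squared-path-length bound that also involves the gradient norms at the optimizers. It is refined in [6] and extended to inexact gradients in [7].

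A second line competes with arbitrary sequences, using exact gradients. It gives $O(\sqrt{(1+P_T+\mathcal G_T)(1+P_T)})$ for smooth losses [8], [9] and $\tilde O(1+T^{1/3}P_T^{2/3})$ for strongly convex losses [10], [11].

These works treat different problems, but their bounds can be evaluated on the present budgets through $P_T\le\sqrt{T\mathcal S_T}$ and $\sum_t\varepsilon_t\le\sqrt{TE_T}$. For fixed $r$, $\mathcal S_T=1$, $\mathcal G_T=T^{3/4}$ and $E_T=T^{1/4}$, the orders are as follows.

| Bound | Regret | Coupling constraints |
|---|---|---|
| [1] | $T^{7/8}$ | assumed to hold |
| [10], [11], ignoring errors and logarithms | $T^{2/3}$ | absent |
| [8], [9], ignoring errors | $T^{5/8}$ | absent |
| [3], [4] | $T^{5/8}$ | absent |
| This paper, upper and lower bound | $T^{7/16}$ | enforced |

Hard limits on each step are studied with look-ahead in [12], and a budget on total movement in [13].

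Several tools used below are known. Pairing gradient variation with squared movement goes back to Chiang et al. [14]. The second planner calls Sellke's algorithm for chasing convex functions [15]. That paper also notes that truncated linearizations can serve as requests, and chasing was applied to dynamic regret in [16]. The gap estimate $\psi_t$ is an inexact version of the quantity in the proximal Polyak–Łojasiewicz inequality [17]. The lower bounds use independent random episodes, as in [18].

## III. General Trajectory Optimization Problem

### A. Trajectory Utility Maximization

Let $\mathcal X\subset\mathbb R^d$ be closed and convex, with Euclidean projection $\mathcal P_{\mathcal X}$. The benchmark $x^\star$ is a solution, assumed to exist, of
$$\max_{x_1,\dots,x_T\in\mathcal X}\ \sum_{t=1}^TU_t(x_t)\quad\text{s.t.}\quad x_1=s,\quad g_t(x_t,x_{t+1})\le0\ \ (t<T).\tag{1}$$
The functions are fixed in advance and hidden from the agent. At $x_t$, the agent observes $\tilde\nabla U_t(x_t)=\nabla U_t(x_t)+n_t$ and then chooses $x_{t+1}$.

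### B. Clipped IOGA

The update of [1] is
$$x_{t+1}=\mathcal P_{\mathcal X}\big(x_t+\tilde\nabla U_t(x_t)/\gamma_t\big).\tag{2}$$
The constants $\mu,L,G,D,r$ used next are specified in Sec. III-D. Let $h_t$ be the projection of $\tilde\nabla U_t(x_t)$ onto the ball of radius $G$ about the origin. Clipped IOGA is
$$p_t=\mathcal P_{\mathcal X}(x_t+h_t/\gamma),\qquad \theta_t=\frac{r}{\max\{r,\|p_t-x_t\|\}},\qquad x_{t+1}=x_t+\theta_t(p_t-x_t).\tag{3}$$

### C. Chasing Planner

The second planner relies on the following result.

**Fact** ([15, Theorem 1.1]). *There is a deterministic online algorithm that starts at any $y_1\in\mathbb R^d$, receives convex functions $f_t:\mathbb R^d\to[0,\infty)$, and outputs $y_{t+1}$ after seeing $f_t$. On every finite sequence, its cost $\sum_t[\|y_{t+1}-y_t\|+f_t(y_{t+1})]$ is at most $d+1$ times the least cost of any path from $y_1$.*

In every slot the agent can compute
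$$\psi_t=\max_{y\in\mathcal X}\big\{\langle h_t,y-x_t\rangle-L\|y-x_t\|^2\big\},\qquad \ell_t(y)=\big[\psi_t-\langle h_t,y-x_t\rangle\big]_+ .\tag{4}$$
Put $c_0=\max\{2/\mu,2GD\}$ and $K=(d+1)(2G+c_0)$.

*Phases.* A phase of radius $\rho\ge r$ starting in slot $t_0$ uses $\mathcal K=\{x\in\mathcal X:\|x-x_{t_0}\|\le\rho\}$ and $\vartheta=r/(2\rho)$. It starts the algorithm of the Fact at $y_{t_0}=x_{t_0}$ and sets
$$f_t=\frac\vartheta G\,\ell_t+\vartheta\,\mathrm{dist}(\cdot,\mathcal K),\qquad x_{t+1}=x_t+\vartheta\big(\mathcal P_{\mathcal K}(y_{t+1})-x_t\big).\tag{5}$$
The agent stays in $\mathcal K$ and moves at most $r$ per slot. The phase *fails*, and ends after that slot's move, when its sum of $\psi_t$ first exceeds $K\rho^2/r$.

*Epochs.* Let $N=\lceil A/r\rceil$, where $A\ge D+1$ is a sufficiently large constant depending only on $\mu,L,G,d$. The planner repeats the following epoch.

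1. Start a phase of radius $r$, and count slots in blocks of $N$.
2. Whenever a phase fails, start another with eight times its radius.
3. At the end of the first block containing a failure, drop the current phase. Travel straight to the mean of the $N$ positions of that block, in steps of length $r$ except possibly the last.

### D. Performance Analysis

The following assumptions come from [1].

- **(A1)** Each $U_t$ is $\mu$-strongly concave on $\mathcal X$.
- **(A2)** Each $\nabla U_t$ is $L$-Lipschitz on $\mathcal X$, with $L\ge\mu$.
- **(A3)** $\|\nabla U_t\|\le G$ on $\mathcal X$.
- **(A4)** The iterates (2) satisfy the constraints in (1).
- **(A5)** $\mathbb E\|n_t\|^2\le\varepsilon_t^2$. The errors may be biased and may depend on the past.

By (A1) and (A3), $\mathcal X$ has diameter at most $D=2G/\mu$. For the new planners, (A4) is replaced by a condition on the constraints alone.

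- **(A4′)** For a known $r\in(0,1]$, $g_t(x,x')\le0$ whenever $x,x'\in\mathcal X$ and $\|x-x'\|\le r$.

Both new planners are feasible under (A4′), since their steps have length at most $r$. The functions $g_t$ need not be convex or observed, and they may allow the benchmark much longer steps. The offline regret is
$$\mathbf{Reg}_T=\sum_{t=1}^T\big[U_t(x_t^\star)-U_t(x_t)\big]\le GDT.$$

### E. Parameter Variations and Error

With $\sigma_t=\max_{x\in\mathcal X}\|\nabla U_{t+1}(x)-\nabla U_t(x)\|$, define
$$\mathcal S_T=\sum_{t<T}\|x^\star_{t+1}-x_t^\star\|^2,\qquad\mathcal G_T=\sum_{t<T}\sigma_t^2,\qquad E_T=\sum_{t\le T}\varepsilon_t^2,$$
and put $S_0=\max\{r,\min(\mathcal S_T,\mathcal G_T)\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors depending only on $\mu,L,G$ and on any parameter shown as a subscript.

## IV. Regret Bounds and Analysis

**Theorem 1.** *Assume (A1)–(A3), (A4′) and (A5). Let $S\ge S_0$ and $E\ge E_T$. In any dimension, clipped IOGA with $\gamma=2L\sqrt{1+E/S}$ satisfies*
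$$\mathbb E[\mathbf{Reg}_T]\lesssim\frac S{r^2}+E+\sqrt{\mathcal G_T}\,[S(S+E)]^{1/4}.$$

The gradient variation enters only through a product with the path length. The factor $r^{-2}$ multiplies only the first term.

*Proof sketch.* Wherever the benchmark moves more slowly than $r$, it maximizes the current utility. A quadratic potential therefore bounds the suboptimality of $x_{t+1}$ for $U_t$. A Huber potential bounds the agent's total squared movement with no loss in $r$. The cost of acting one slot late is then controlled by the geometric mean of that movement and $\mathcal G_T$. See Supplement B. ∎

**Theorem 2.** *Under the same assumptions, the chasing planner, which knows none of $T,\mathcal S_T,\mathcal G_T,E_T$, satisfies*
$$\mathbb E[\mathbf{Reg}_T]\lesssim_d\frac{S_0}{r^2}+E_T+\sqrt{TS_0}.$$

*Proof sketch.* A phase fails only if the benchmark is far away, moves far, or is hidden by large errors. The averaging step contracts the distance to the benchmark between epochs. See Supplement C. ∎

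For the lower bound, normalize $\mu=L=1$ and $G=3$. Consider all instances in $\mathbb R^d$ that satisfy (A1)–(A3), (A4′) and (A5), with $\mathcal S_T\le S$, $\mathcal G_T\le V$ and $E_T\le E$. Let $\mathfrak R_d$ be the infimum, over feasible and possibly randomized policies, of the worst expected regret on these instances. A policy may know $\mathcal X$, the constraints, $T$ and the budgets.

**Theorem 3.** *Let $T\ge16/r$, $r\le S\le V\le T$ and $E\ge0$, and put $\Phi=\sqrt V\,[S(S+E)]^{1/4}$. For every $d\ge1$,*
$$\mathfrak R_d\gtrsim\min\Big\{T,\ \frac S{r^2}+E+\min\big(\Phi,\sqrt{dTS}\big)\Big\}.\tag{6}$$
*This holds already for quadratic utilities and $g_t(x,x')=\|x-x'\|-r$. Consequently,*
$$\mathfrak R_d\asymp_d\min\Big\{T,\ \frac S{r^2}+E+\min\big(\Phi,\sqrt{TS}\big)\Big\},\qquad \sup_d\mathfrak R_d\asymp\min\Big\{T,\ \frac S{r^2}+E+\Phi\Big\}.$$

The restriction $S\le V\le T$ loses nothing. The upper bounds use $\mathcal S_T$ only through $\min(\mathcal S_T,\mathcal G_T)$, and $\mathcal G_T\le4G^2T$, so larger budgets can be truncated.

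*Proof sketch.* In one construction, the errors hide a slow drift to a random vertex of a cube, and short gradient spikes then test its coordinates. In another, the benchmark gains by setting off before the target moves. See Supplement D. ∎

The next result keeps the algorithm and the assumptions of [1].

**Proposition 1.** *Assume (A1)–(A5), $L\le\gamma_t\le\bar\gamma$ and $T>\lceil12\bar\gamma/\mu\rceil$. Then update (2) satisfies*
$$\mathbb E[\mathbf{Reg}_T]\lesssim_{\bar\gamma}\mathcal S_T+\mathcal G_T+E_T.$$

Since $\min\{T,X\}\le\sqrt{TX}$, this implies Theorem 1 of [1], without its condition $\bar\gamma<2\min_t\gamma_t-L$. For the example in Remark 3 of [1] it gives $O(W^2T)$, which matches the lower bound there. The proof is in Supplement E.

**Remark 1.** Under (A4) alone, the linear term $\mathcal G_T$ is necessary for (2). Take $\mathcal X=[-1,1]$, $s=0$, $\gamma_t=2$ and no errors. Let $U_t(x)=-\frac12(x-w_t)^2$ with $w_t=(-1)^tW$ and $0<W\le1$, and let $g_t(x,x')=w_{t+1}x'$. Then $x_{t+1}$ has the sign of $w_t$ and size in $[W/4,W/2]$, so (A4) holds. Here $x^\star\equiv0$ and $\mathcal S_T=E_T=0$, yet $\mathbf{Reg}_T\ge\mathcal G_T/16$.

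**Remark 2.** If the budgets are unknown, a restart scheme attains the bound of Theorem 1 with $S=S_0$ and $E=E_T$, up to a factor $O(\log T)$. See Supplement F.

**Remark 3.** The authors of [1] ask whether (A1) can be weakened. For their rate, concavity and a domain of diameter $D$ suffice, by the telescoping argument of Zinkevich [19]. Run (3) with $\gamma=\max\{L,G/r\}$, so that $\theta_t=1$. Apply inequality (7) below with $\mu=0$, $U=U_{t+1}$, $z=x^\star_{t+1}$ and $\nu=\sigma_t+\|n_t\|$. Since
$$\|x^\star_{t+1}-x_t\|^2-\|x_t^\star-x_t\|^2\le2D\|x^\star_{t+1}-x_t^\star\|,$$
summing gives $\mathbb E[\mathbf{Reg}_T]\le D\sqrt T\,(\gamma\sqrt{\mathcal S_T}+\sqrt{\mathcal G_T}+\sqrt{E_T})$.

## V. D2D and Ocean Trajectory Planning

The D2D constraint in [1] is $\|x'-x\|\le v_{\max}$. It satisfies (A4′) with $r=\min\{1,v_{\max}\}$.

The ocean constraint is $\|x'-x-v_o(t)\|\le\alpha(t)v_{\max}$, where $v_o(t)$ is the current and $\alpha(t)$ is a throttle. The step-size rule of [1] requires $\alpha(t)v_{\max}-\|v_o(t)\|>0$. If this difference is always at least $r$, the triangle inequality gives (A4′). The planners above are then feasible for every realization of the gradient errors.

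## VI. Conclusion

The minimax offline regret has been determined jointly in the horizon, speed margin, squared path length, gradient variation and gradient error. The result covers both fixed and unrestricted dimension. It is a worst case over domains, and it concerns budgets $S,V\ge r$. The best dependence on $L/\mu$, the exact growth with $d$, and the need for the logarithm in Remark 2 are not settled here.

## References

[1] M. K. Nutalapati, A. S. Bedi, K. Rajawat, M. Coupechoux, "Online trajectory optimization using inexact gradient feedback for time-varying environments," arXiv:2001.00685, 2020.

[2] A. Mokhtari, S. Shahrampour, A. Jadbabaie, A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," CDC, 2016.

[3] A. S. Bedi, P. Sarma, K. Rajawat, "Tracking moving agents via inexact online gradient descent algorithm," IEEE J. Sel. Topics Signal Process., 2018.

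[4] R. Dixit, A. S. Bedi, R. Tripathi, K. Rajawat, "Online learning with inexact proximal online gradient descent algorithms," IEEE Trans. Signal Process., 2019.

[5] L. Zhang, T. Yang, J. Yi, R. Jin, Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," NeurIPS, 2017.

[6] P. Zhao, L. Zhang, "Improved analysis for dynamic regret of strongly convex and smooth functions," L4DC, 2021.

[7] V. Khattar et al., "A CMDP-within-online framework for meta-safe reinforcement learning," arXiv:2405.16601.

[8] P. Zhao, Y.-J. Zhang, L. Zhang, Z.-H. Zhou, "Dynamic regret of convex and smooth functions," NeurIPS, 2020.

[9] H. Yu, P. Zhao, "A simple and unified method for gradient-variation regret," arXiv:2610.26473, 2026.

[10] D. Baby, Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," AISTATS, 2022.

[11] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

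[12] M. Badiei, N. Li, A. Wierman, "Online convex optimization with ramp constraints," CDC, 2015.

[13] R. Patel, "When is tracking affordable? A movement-budget feasibility threshold for dynamic regret," arXiv:2611.02812, 2026.

[14] C.-K. Chiang et al., "Online optimization with gradual variations," COLT, 2012.

[15] M. Sellke, "Chasing convex bodies optimally," SODA, 2020; arXiv:1905.11968.

[16] S. Bubeck, Y. Li, H. Luo, C.-Y. Wei, "Improved path-length regret bounds for bandits," COLT, 2019.

[17] H. Karimi, J. Nutini, M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," ECML PKDD, 2016.

[18] O. Besbes, Y. Gur, A. Zeevi, "Non-stationary stochastic optimization," Oper. Res., 2015.

[19] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.

## Supplementary Material

### A. Preliminaries

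Let $z_t$ maximize $U_t$ over $\mathcal X$, and put $F_t(x)=U_t(z_t)-U_t(x)$. Then
$$\tfrac\mu2\|x-z_t\|^2\le F_t(x)\le GD,\qquad \mathbf{Reg}_T\le\sum_{t\ge2}F_t(x_t).$$
Strong concavity and the optimality conditions at $z_t$ and $z_{t+1}$ give
$$\mu\|z_{t+1}-z_t\|^2\le\langle\nabla U_{t+1}(z_{t+1})-\nabla U_t(z_{t+1}),z_{t+1}-z_t\rangle,$$
so $\|z_{t+1}-z_t\|\le\sigma_t/\mu$.

Write $\nu_t=\|n_t\|$ and $\mathcal E=\sum_t\nu_t^2$, so that $\mathbb E\,\mathcal E\le E_T$. Projections are nonexpansive, so $\|h_t-\nabla U_t(x_t)\|\le\nu_t$. All upper bounds are first proved for each realization of the errors. For convenience, the planners also make a move in slot $T$.

The following three-point inequality is standard. Let $U$ satisfy (A1)–(A2), let $x,z\in\mathcal X$ and $\|h-\nabla U(x)\|\le\nu$, and put $p=\mathcal P_{\mathcal X}(x+h/\gamma)$. Then
$$U(z)-U(p)\le\frac{\gamma-\mu}2\|z-x\|^2-\frac\gamma2\|z-p\|^2-\frac{\gamma-L}2\|p-x\|^2+\nu\|z-p\|.\tag{7}$$
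Indeed, (A1)–(A2) bound the left side by $\langle\nabla U(x),z-p\rangle-\frac\mu2\|z-x\|^2+\frac L2\|p-x\|^2$, and the projection satisfies
$$\langle h,z-p\rangle\le\gamma\langle p-x,z-p\rangle=\tfrac\gamma2\big(\|z-x\|^2-\|z-p\|^2-\|p-x\|^2\big).$$

**Lemma 1.** *Under (A4′), there are $u_1,\dots,u_T\in\mathcal X$ such that, with $\mathcal B=\{t:u_t\ne z_t\}$,*
$$\sum_{t<T}\|u_{t+1}-u_t\|^2+r^2|\mathcal B|\lesssim S_0.$$

*Proof.* If $\mathcal G_T\le\mathcal S_T$, take $u=z$. Otherwise take $u=x^\star$. Suppose that $t\ge2$ and that the steps of $x^\star$ adjacent to slot $t$ are shorter than $r$. If $x_t^\star\ne z_t$, a small shift of $x_t^\star$ toward $z_t$ is feasible by (A4′) and raises the utility, a contradiction. At most $\mathcal S_T/r^2$ steps have length $r$ or more. Hence $|\mathcal B|\le1+2\mathcal S_T/r^2$, and $r^2\le S_0$ completes the proof. ∎

Fix this sequence. Put $u_{T+1}=u_T$ and $\Delta_t=\|x_t-u_t\|$.

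### B. Proof of Theorem 1

Let $\gamma\ge2L$ be arbitrary for now, and put $q_t=\|p_t-x_t\|$. Define
$$a_t=\begin{cases}\|x_{t+1}-u_t\|,&t\notin\mathcal B,\\ \Delta_t,&t\in\mathcal B,\end{cases}\qquad b_t=\|u_{t+1}-u_t\|+r\,\mathbf 1\{t\in\mathcal B\}.$$
Then $\Delta_{t+1}\le a_t+b_t$ and $\sum_tb_t^2\lesssim S$.

Let $H\ge0$ be convex, nondecreasing and differentiable. Since $H(\Delta_{t+1})-H(a_t)\le H'(\Delta_{t+1})b_t$, telescoping gives
$$\sum_{t\notin\mathcal B}[H(\Delta_t)-H(a_t)]\le H(D)+\sum_{t<T}H'(\Delta_{t+1})\,b_t.\tag{8}$$

For $t\notin\mathcal B$, apply (7) to $U_t$ with $z=z_t=u_t$. Use
$$\nu_t\|z_t-p_t\|\le\tfrac\mu4(\Delta_t^2+q_t^2)+\tfrac2\mu\nu_t^2,\qquad \tfrac{\gamma-L}2-\tfrac\mu4\ge\tfrac\gamma8.$$
By convexity, $\Delta_t^2-a_t^2\ge\theta_t(\Delta_t^2-\|z_t-p_t\|^2)$. Therefore
$$\Delta_t^2-a_t^2\ge\theta_t\Big[\frac2\gamma F_t(p_t)+\frac\mu{2\gamma}\Delta_t^2+\frac14q_t^2\Big]-\frac{4\nu_t^2}{\mu\gamma}.\tag{9}$$

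*Step 1: suboptimality after the move.* Put $\Gamma=\max\{\gamma,G/r\}$. Since $q_t\le G/\gamma$, we have $\theta_t\ge\gamma/\Gamma$. Moreover,
$$F_t(x_{t+1})\le F_t(p_t)+\Gamma\theta_tq_t^2.$$
This is clear if $\theta_t=1$. Otherwise $\Gamma\theta_tq_t^2=\Gamma rq_t\ge G\|x_{t+1}-p_t\|$.

Multiply (9) by $\Gamma/2$ and use (8) with $H(a)=a^2$:
$$\sum_{t\notin\mathcal B}\Big[\frac18F_t(x_{t+1})+\frac\mu4\Delta_t^2\Big]\le\frac{\Gamma D^2}2+\Gamma\sum_{t<T}\Delta_{t+1}b_t+\frac{2\Gamma\mathcal E}{\mu\gamma}.$$
Now $\Gamma\Delta_{t+1}b_t\le\frac\mu4\Delta_{t+1}^2+\Gamma^2b_t^2/\mu$. The squared distances outside $\mathcal B$ cancel, and each slot in $\mathcal B$ contributes $O(1)$. Since $S\ge r$, we have $1+\Gamma+|\mathcal B|\lesssim\Gamma^2S$. Hence
$$\sum_tF_t(x_{t+1})\lesssim\Gamma^2S+\Gamma\mathcal E/\gamma.\tag{10}$$

*Step 2: movement.* Put $\tau=r\sqrt{\gamma/\mu}$. Let $H(a)=a^2$ for $a\le\tau$ and $H(a)=2\tau a-\tau^2$ for $a>\tau$. Define
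$$\alpha_t=\Delta_t/\tau,\qquad\beta_t=q_t/r,\qquad\kappa_t=\min\{1,\max(\alpha_t,\beta_t)\}.$$
As a function of $a^2$, $H$ is concave, with slope $1/\max(1,\alpha_t)$ at $\Delta_t^2$. Also $\theta_t=1/\max(1,\beta_t)$. For $t\notin\mathcal B$, (9) thus gives
$$H(\Delta_t)-H(a_t)\ge\frac{r^2}4\,\frac{\alpha_t^2+\beta_t^2}{\max(1,\alpha_t)\max(1,\beta_t)}-\frac{4\nu_t^2}{\mu\gamma}\ge\frac{r^2\kappa_t^2}4-\frac{4\nu_t^2}{\mu\gamma}.$$
On the right of (8), $H(D)\le2\tau D\lesssim\gamma S$, and
$$H'(\Delta_{t+1})b_t\le2\tau\kappa_{t+1}b_t\le\frac{r^2\kappa_{t+1}^2}8+\frac{8\gamma}\mu b_t^2.$$
Finally, $\sum_{t\in\mathcal B}r^2\kappa_t^2\lesssim S$ and $\|x_{t+1}-x_t\|\le r\kappa_t$. It follows that
$$\sum_t\|x_{t+1}-x_t\|^2\le\sum_t r^2\kappa_t^2\lesssim\gamma S+\mathcal E/\gamma.\tag{11}$$

*Step 3: acting one slot late.* For $t\ge2$, the function $U_t-U_{t-1}$ is $\sigma_{t-1}$-Lipschitz on $\mathcal X$, and $U_{t-1}(x_{t+1})-U_{t-1}(x_t)\le F_{t-1}(x_t)$. Hence
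$$F_t(x_t)\le F_t(x_{t+1})+F_{t-1}(x_t)+\sigma_{t-1}\|x_{t+1}-x_t\|.$$
Sum over $t$ and apply Cauchy–Schwarz, (10) and (11). With $F_1(x_1)\le GD$, this gives
$$\sum_tF_t(x_t)\lesssim\Gamma^2S+\frac{\Gamma\mathcal E}\gamma+\sqrt{\mathcal G_T\Big(\gamma S+\frac{\mathcal E}\gamma\Big)}.\tag{12}$$
By Jensen's inequality, $\mathcal E$ may be replaced by $E$ after taking expectations. For $\gamma=2L\sqrt{1+E/S}$,
$$\Gamma^2S\lesssim\frac S{r^2}+E,\qquad\frac{\Gamma E}\gamma\lesssim E+\frac{\sqrt{SE}}r\lesssim \frac S{r^2}+E,\qquad\gamma S+\frac E\gamma\lesssim\sqrt{S(S+E)}.$$
The theorem follows. ∎

### C. Proof of Theorem 2

**Lemma 2.** *The quantities in (4) satisfy $0\le\psi_t\le GD$ and*
$$\psi_t\le F_t(x_t)+\frac{\nu_t^2}\mu,\qquad F_t(x_t)\le\frac{4L}\mu\psi_t+\frac{\nu_t^2}\mu,\qquad\ell_t(z_t)\le\frac{2\nu_t^2}\mu.$$

*Proof.* The range of $\psi_t$ is immediate. By smoothness, the expression maximized in (4) is at most
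$$U_t(y)-U_t(x_t)+\nu_t\|y-x_t\|-\tfrac L2\|y-x_t\|^2\le F_t(x_t)+\frac{\nu_t^2}{2L}.$$
This proves the first inequality. Strong concavity and Young's inequality give
$$\langle h_t,z_t-x_t\rangle\ge F_t(x_t)+\tfrac\mu4\|z_t-x_t\|^2-\nu_t^2/\mu.$$
Taking $y=x_t+\frac\mu{4L}(z_t-x_t)$ in (4) proves the second inequality. Subtracting the last display from the first inequality proves the third. ∎

Put $e_t=\nu_t^2+\mathbf 1\{t\in\mathcal B\}$. The function $\ell_t$ is convex, $G$-Lipschitz and at most $2GD$ on $\mathcal X$, and $\ell_t(x_t)=\psi_t$. Thus, in every slot,
$$\ell_t(u_t)\le c_0e_t,\qquad F_t(x_t)+\Delta_t^2\lesssim\psi_t+e_t,\qquad\psi_t\lesssim\Delta_t+e_t.\tag{13}$$
For a set $I$ of slots, let $\psi(I)$, $e(I)$ and $P(I)$ be the sums over $I$ of $\psi_t$, $e_t$ and $\|u_{t+1}-u_t\|$.

**Lemma 3.** *Suppose a phase of radius $\rho$ starts at $t_0$, occupies the slots $I$, and fails. Then $\Delta_{t_0}+P(I)>\rho$ or $e(I)>\rho^2/r$.*

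*Proof.* Put $\chi_t=\|x_t-\mathcal P_{\mathcal K}(y_{t+1})\|$ and $\chi_{t_0-1}=0$. By (5),
$$\chi_t\le(1-\vartheta)\chi_{t-1}+\|y_{t+1}-y_t\|,$$
so $\vartheta\sum_I\chi_t\le\sum_I\|y_{t+1}-y_t\|$. Since $\ell_t$ is $G$-Lipschitz, $\psi_t\le\frac G\vartheta f_t(y_{t+1})+G\chi_t$. Hence $\psi(I)$ is at most $G/\vartheta$ times the chasing cost.

If neither alternative holds, then $u_t\in\mathcal K$ throughout $I$. The path that answers $f_t$ with $u_t$ costs at most $\rho+\frac\vartheta Gc_0\rho^2/r$. The Fact then gives $\psi(I)\le K\rho^2/r$, so the phase has not failed. ∎

In the rest of this section, hidden constants may depend on $d$. They do not depend on $A$ until $A$ is fixed.

Consider an epoch $I$ with first slot $t_0$, possibly cut short by the horizon. Let $t_1$ be the first slot of its last block, and let $\rho$ be the largest radius it uses. Define
$$Z=\frac{\Delta_{t_0}^2}r,\qquad\pi^2=2N\sum_{t\in I}\|u_{t+1}-u_t\|^2,\qquad Y=e(I)+\frac{\pi^2}r.$$
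The sequence $u$ travels at most $\pi$ in any $2N$ consecutive slots of $I$. The agent's final straight trip takes at most $\lceil D/r\rceil\le N$ slots.

*Step 1: $\Delta_{t_1}^2/r\lesssim Z+r+Y$.* This is clear if $t_1=t_0$. Otherwise the preceding block belongs to the first phase and contains no failure, so its sum of $\psi_t$ is at most $Kr$. By (13), one of its slots has
$$\Delta_t^2\lesssim(r+e(I))/N\le r(r+Y).$$
Now use $\Delta_{t_1}\le\Delta_t+2r+\pi$.

*Step 2: $\rho^2/r\lesssim Z+r+Y$.* A phase of radius $8^jr$ with $j\ge1$ starts within distance
$$2r+\sum_{i=1}^{j-1}8^ir\le 8^jr/2\tag{14}$$
of $x_{t_1}$. The claim is clear if $\rho\le8r$. Otherwise the phase of radius $\rho/8$ started and failed within the last block. By Lemma 3 and (14), either $\Delta_{t_1}+\pi>\rho/16$ or $e(I)>\rho^2/(64r)$. Together with Step 1, this proves the claim.

*Step 3: cost of the epoch.* By (14), from $t_1$ onward the agent stays within $2\rho$ of $x_{t_1}$. This includes the final trip, by convexity. In these slots, $\Delta_t\le\Delta_{t_1}+2\rho+\pi$.

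There are at most $\rho/r$ failure slots and at most $5\rho/r$ travel slots. In them, use $\psi_t\lesssim\Delta_t+e_t$. The remaining slots contribute at most $2K\rho^2/r$, by summing the phase thresholds. Steps 1 and 2 now give
$$\psi(I)\lesssim\frac{\rho^2}r+\frac\rho r(\Delta_{t_1}+\pi)+e(I)\lesssim Z+r+Y.\tag{15}$$

*Step 4: contraction.* Suppose another epoch follows, and let $Z^+$ be its value of $Z$. The first phase of $I$ failed, so Lemma 3 gives $\Delta_{t_0}>r/2$, $P(I)>r/2$ or $e(I)>r$. In each case,
$$r\le4Z+2P(I)+Y.\tag{16}$$
The next epoch starts at the mean position of the last block. Its initial distance from $u$ is therefore at most $\pi$ plus the mean of $\Delta_t$ over that block. By (13), (15) and (16),
$$Z^+\le\frac2{Nr}\sum_{t\in I}\Delta_t^2+2Y\le\frac CA\big(Z+P(I)+Y\big)+2Y,$$
where $C$ does not depend on $A$. Fix $A=\max\{2C,D+1\}$. Then $Z^+\le Z/2+P(I)+3Y$.

The first epoch has $Z\le D^2/r$. Summing over epochs yields $\sum Z\lesssim1/r+\sum(P(I)+Y)$. Now sum (15), using (16) for every epoch except the last:
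$$\sum_t\psi_t\lesssim\frac1r+\sum\big(P(I)+Y\big).$$
Lemma 1 gives $\sum P(I)\lesssim\sqrt{TS_0}$ and $\sum Y\lesssim\mathcal E+S_0/r^2$. Also $1/r\le S_0/r^2$. By (13),
$$\sum_tF_t(x_t)\lesssim S_0/r^2+\mathcal E+\sqrt{TS_0}.$$
Taking expectations completes the proof. ∎

### D. Proof of Theorem 3

Replace $S$ by $\min\{S,Tr^2\}\ge r$ and $E$ by $\min\{E,T\}$. This shrinks the class of instances. If either value changes, the bound proved below is already of order $T$. So assume $S\le Tr^2$ and $E\le T$.

Both constructions use $s=0$, the speed limit $r$, and $U_t(x)=-\frac12\|x-w_t\|^2$. Thus $\mathcal G_T=\sum_t\|w_{t+1}-w_t\|^2$. After slot 1 come $m$ consecutive episodes with independent uniform random signs. Outside the episodes, $w_t=n_t=0$. The index $i$ counts slots within an episode. Every choice of signs will meet the budgets, so it suffices to bound the average regret from below.

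*1) Hidden drift.* Set
$$N=\max\{1,\lfloor\sqrt{E/S}\rfloor\},\qquad m=\Big\lfloor\frac{T-1}{3N}\Big\rfloor,\qquad k=\min\{d,N\},$$
$$\lambda^2=\frac{SN}{8m},\qquad a=\frac\lambda{\sqrt k},\qquad\eta^2=\min\Big\{1,\frac V{8mk}\Big\}.$$
Since $E/S\le T/r\le T^2/16$, we have $N\le T/4$, $m\ge1$ and $mN\ge T/8$. Hence $\lambda^2\le SN^2/T\le1$ and $\lambda^2/N^2\le S/T\le r^2$.

Let $\mathcal X=[-a,a]^k$, placed in the first $k$ coordinates. An episode has $3N$ slots and a sign vector $\xi\in\{\pm1\}^k$. Put
$$v_i=a\,\xi\,\min\{i/N,\ 1,\ 3-i/N\}.$$
Let $w_i=v_i$, except for the spikes
$$w_{N+j-1}=a\xi+\eta\,\xi_j\mathbf e_j,\qquad j=1,\dots,k,$$
where $\mathbf e_j$ is the $j$-th unit vector. If $E\ge S$, take the error $n_i=-v_i$. Otherwise take $n_i=0$.

The point $v_i$ is the projection of $w_i$ onto $\mathcal X$, and $v$ moves at most $\lambda/N\le r$ per slot. So $x^\star=v$. Gradients have norm at most $2\lambda+\eta\le3$, and
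$$\mathcal S_T=\frac{2m\lambda^2}N=\frac S4,\qquad\mathcal G_T\le2\mathcal S_T+4mk\eta^2\le V.$$
When errors are used, their total squared norm is at most $3mN\lambda^2=3SN^2/8\le E$.

If $E\ge S$, the feedback reveals only the spike terms $\eta\xi_j\mathbf e_j$. Hence $x_i$ is independent of $\xi$ for $i\le N$, and $x_{N+j-1}$ is independent of $\xi_j$. If $E<S$, then $N=k=1$, and both statements hold because the first position of an episode precedes its feedback.

The regret in slot $i$ is
$$\tfrac12\|x_i-v_i\|^2+\langle w_i-v_i,v_i-x_i\rangle.$$
The first term has mean at least $\lambda^2i^2/(2N^2)$ for $i\le N$. The second has mean $\eta a$ at each spike and vanishes elsewhere. The expected regret is therefore at least
$$m\Big(\frac{N\lambda^2}6+\eta\lambda\sqrt k\Big)=\frac{SN^2}{48}+\sqrt{\min\{mk,V/8\}\,\frac{SN}8}.$$
Here $N\asymp\sqrt{1+E/S}$, $mk\ge\frac18\min\{T,dT/N\}$ and $V\le T$. It follows that
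$$\mathfrak R_d\gtrsim S+E+\min\{\Phi,\sqrt{dTS}\}.\tag{17}$$

*2) Anticipation.* It remains to obtain the term $S/r^2$. Put $r_0=10^{-4}$. If $r>r_0$, (17) already gives it. Otherwise set $N=\lfloor r_0/r\rfloor$, $m=\lfloor S/r\rfloor$ and $\mathcal X=[-3Nr,3Nr]$, and use no errors. An episode has $6N$ slots, one sign $\xi$, and
$$w_i=28\,r\,\xi\,\big[N-|i-2N|\big]_+.$$

The episodes fit, because $6mN\le6r_0T\le T-1$. Gradients have norm at most $31r_0$, and $\mathcal G_T=1568\,mNr^2\le S\le V$. After the last episode, the offline optimum goes to $0$ as fast as possible and stays there. It therefore makes at most $6mN+3N$ nonzero steps, so $\mathcal S_T\le9mNr^2\le S$.

The benchmark does at least as well as the feasible path $v_i=r\xi\min\{i,6N-i\}$. The agent's position $x_N$ is independent of $\xi$. For $N\le i\le3N$, the speed limit then gives $\mathbb E[\xi x_i]\le(i-N)r$, while $\xi v_i=ir$. Moreover,
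$$U_i(v_i)-U_i(x_i)\ge w_i(v_i-x_i)-\tfrac12v_i^2,\qquad\sum_i|w_i|=28rN^2,\qquad\tfrac12\sum_iv_i^2\le27N^3r^2.$$
In each episode, $v$ thus gains at least $N^3r^2$ over the agent in expectation. The total is $mN^3r^2\gtrsim S/r^2$.

The larger of the two lower bounds is at least half their sum, which proves (6). The matching upper bounds follow from Theorems 1 and 2 and from $\mathbf{Reg}_T\le GDT$. For the supremum over $d$, note that $\sqrt{dTS}\ge\Phi$ once $d\ge\sqrt{1+E/S}$. ∎

### E. Proof of Proposition 1

Constants here may depend on $\bar\gamma$. Put $\delta_t=\|x_t-z_t\|$ and $\zeta_t=\sigma_t+\nu_t$. Apply (7) with $U=U_{t+1}$, $z=z_{t+1}$, $\gamma=\gamma_t$ and $\nu=\zeta_t$. Use
$$\|x_t-z_{t+1}\|\le\delta_t+\sigma_t/\mu,\qquad \zeta_t\delta_{t+1}\le\tfrac12F_{t+1}(x_{t+1})+\zeta_t^2/\mu.$$
With $\omega=\mu/\bar\gamma$, this gives
$$\frac{F_{t+1}(x_{t+1})}{\bar\gamma}\le(1-\omega)\Big(\delta_t+\frac{\sigma_t}\mu\Big)^2-\delta_{t+1}^2+\frac{2\zeta_t^2}{\mu L}.$$
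Since $(1-\omega)(a+b)^2\le a^2+b^2/\omega$, summing yields
$$\sum_{t\ge2}F_t(x_t)\le\bar\gamma\delta_1^2+C(\mathcal G_T+\mathcal E).\tag{18}$$

It remains to bound $\delta_1=\|s-z_1\|$. By (A4) and the optimality of $x^\star$,
$$\frac\mu2\sum_{t\ge2}\|x_t^\star-z_t\|^2\le\sum_{t\ge2}F_t(x_t^\star)\le\sum_{t\ge2}F_t(x_t).$$
Let $k=\lceil12\bar\gamma/\mu\rceil<T$. For $2\le t\le k+1$,
$$\delta_1\le\|x_t^\star-z_t\|+\sqrt{k\mathcal S_T}+\sqrt{k\mathcal G_T}/\mu.$$
Square, sum over these $k$ slots, and use (18):
$$k\delta_1^2\le\frac{6\bar\gamma}\mu\delta_1^2+C'(\mathcal S_T+\mathcal G_T+\mathcal E).$$
The first term on the right is at most half the left side. Hence $\delta_1^2\lesssim_{\bar\gamma}\mathcal S_T+\mathcal G_T+\mathcal E$. Substitute this into (18) and take expectations. ∎

### F. Unknown Budgets

Let $T\ge2$. Go through the levels $Q=1,2,4,\dots$. At each level, run (3) successively with $\gamma=2^jL$ for $j=1,\dots,1+\lceil\log_2T\rceil$. Each run starts at the current position and ends when its sum of $\psi_t$ exceeds $Q$. Put
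$$\Psi=S_0/r^2+\mathcal E+\sqrt{\mathcal G_T}\,[S_0(S_0+\mathcal E)]^{1/4}\ge1.$$

If $1+\mathcal E/S_0>T^2$, then $\Psi\ge\max\{1/r,rT^2\}\ge T$, so $\mathbf{Reg}_T\lesssim\Psi$.

Otherwise one grid value is within a factor two of $2L\sqrt{1+\mathcal E/S_0}$. The proof of (12) applies on any interval and from any starting point. By Lemma 2, every run with this value has $\sum\psi_t\le C\Psi$, so the first level with $Q\ge C\Psi$ is never completed. Each run at level $Q$ accumulates at most $Q+GD$. Thus $\sum_t\psi_t\lesssim\Psi\log T$, and Lemma 2 gives $\mathbf{Reg}_T\lesssim\Psi\log T$.

Since $\Psi$ is concave and increasing in $\mathcal E$, Jensen's inequality proves Remark 2. ∎
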